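\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\eua}{\epsilon_{\text{unif-alg}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\kl}{kl}

\title{Uniform convergence can fail for every learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagarajan and Kolter exhibited a distribution on which a linear classifier trained by gradient descent generalizes, although its tightest algorithm-dependent uniform convergence bound is nearly vacuous. Later work extended this to several other families of algorithms. We show that no choice of algorithm avoids the failure. When their distribution is presented in an unknown orthonormal basis, \emph{every} learner with test error $\epsilon$ has a tightest bound of at least $1-2\epsilon-o(1)$, even if the bound is allowed to know the basis. More generally, for any balanced classification task with signal of fixed norm, padded with Gaussian noise, we prove a lower bound of $(1-2\epsilon)v(\kappa)-o(1)$. Here $\kappa$ is a signal-to-noise ratio and $v(\kappa)=\min\{1,\frac13+\frac1{6\kappa^2},\frac1{2\kappa^2}\}$. On the linear task an explicit stochastic classifier attains this value, so it is the exact optimum over all learners. The lower bound covers networks of any depth, explicit regularization, compression and stochastic networks. It also yields lower bounds for one-sided uniform convergence and for PAC-Bayes bounds with distribution-dependent priors.
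\end{abstract}

\section{Introduction}

Why do models that could fit arbitrary labels generalize on real ones \cite{zhang}? A common approach is to identify a small set of hypotheses that the training algorithm tends to output, and to prove uniform convergence over that set. Nagarajan and Kolter \cite{nk} showed that this can fail even for the smallest admissible set. Their main theorem concerns a linear classifier trained by one pass of gradient descent. Its test error is at most $\epsilon$, yet every two-sided uniform convergence bound for it is at least $1-\epsilon$.

That theorem leaves a natural response available, which is to change the algorithm. One could add weight decay, a possibility that \cite{nk} explicitly leaves open. One could also compress the trained model \cite{arora} or make it stochastic \cite{dr}. Might some accurate learner always admit a good uniform convergence bound? We show that the answer is no, already on rotated copies of the distribution of \cite{nk}.

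\paragraph{Our contributions in detail.}
Let $m$ be the sample size, $D$ the number of unit-variance noise dimensions and $r$ the norm of the signal, and put $\kappa=mr^2/D$. The example of \cite{nk} has $\kappa=1/8$. Define
\begin{equation}\label{eq:v}
v(\kappa)=\begin{cases}
1&\kappa\le 1/2,\\[2pt]
\frac13+\frac1{6\kappa^2}&1/2\le\kappa\le1,\\[2pt]
\frac1{2\kappa^2}&\kappa\ge1.
\end{cases}
\end{equation}

Our first result (Theorem~\ref{thm:lower}) is a finite-sample lower bound of about $(1-2\epsilon)v(\kappa)$ on the tightest uniform convergence bound of any learner with error $\epsilon$. It assumes nothing about the learner's hypothesis class, symmetry or training error. The labels may depend on the signal in any balanced way. It needs only $D\ge32m$ and allows any fixed failure probability $\delta<1$, where \cite{nk} needs $D=\Omega(m\ln(m/\delta))$ and $\delta\le1/4$.

Our second result (Theorem~\ref{thm:upper}) is a learner that matches this bound on the linear task, for every $\kappa$ and $\epsilon$. Thus the factor $1-2\epsilon$ and all three pieces of \eqref{eq:v} are optimal.

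\subsection{Related Work}

\paragraph{Failure of uniform convergence for particular algorithms.}
Negrea, Dziugaite and Roy \cite{ndr} proved an analogue of the theorem of \cite{nk} for minimum-norm regression. Zhou, Sutherland and Srebro \cite{zss} proved one for consistent linear interpolators that have a sign symmetry.

The closest result is due to Glasgow, Wei, Wootters and Ma \cite{gwwm}. They study the linear task and an XOR task with unknown signal directions and noise uniform on a sphere, and we take the parameter $\kappa$ from them. For algorithms that return near-max-margin linear classifiers or two-layer networks, they rule out one-sided bounds that hold across the problem family. For those algorithms their range of vacuity ($\kappa<1$ on the linear task) is wider than our $\kappa\le1/2$. Theorem~\ref{thm:upper} shows that, in our model, a statement about all learners cannot go beyond $1/2$.

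Each of these results restricts the learner. We know of no earlier lower bound on the quantity of \cite{nk} that makes it vacuous for all accurate learners, and of no earlier computation of its optimal value.

\paragraph{Other limits on generalization bounds.}
Bartlett and Long \cite{bl} and Gastpar et al.\ \cite{gnsw} show that bounds which must be valid for many distributions are loose on some of them. In Theorem~\ref{thm:lower} the bound may be tailored to a single distribution.

Brown et al.\ \cite{brown} and Feldman, Kornowski and Lyu \cite{fkl} show that every accurate learner must memorize information about its sample in certain cluster problems. Like them, we draw a hidden parameter at random. Livni and Moran \cite{lm} show that PAC-Bayes bounds cannot establish the learnability of thresholds. Such information lower bounds do not by themselves preclude uniform convergence, which does hold for thresholds.

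\paragraph{Ideas we build on.}
The strategy of finding a misclassified dataset with the same law as the training set is from \cite{nk}. They obtain it by negating the noise, which works because of the form of their classifier. Our main new ingredient is a construction of this dataset that does not refer to the learner at all.

\section{Test error vs.\ training set size}\label{sec:setup}

\paragraph{Setup and notation.}
A \emph{task} is a distribution $P$ of pairs $(\phi,y)\in\R^K\times\{\pm1\}$ such that $y$ is uniform and $\|\phi\|=r>0$ almost surely. Let $d=K+D$. For $U$ in the orthogonal group $O(d)$, let $\cD_U$ be the law of
\[
(x,y)=\big(U(\phi,z),\,y\big),\qquad (\phi,y)\sim P,\quad z\sim\mathcal N(0,I_D)\text{ independent}.
\]
The \emph{linear task} has $\phi=yre_1$. Up to a rescaling of the inputs, the distribution in \cite[Theorem 3.1]{nk} is the linear task with $U=I$ and $r^2=D/(8m)$.

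A hypothesis is a function $h:\R^d\to[-1,1]$, and its loss on $(x,y)$ is $(1-yh(x))/2$. For $\pm1$-valued $h$ this is the 0-1 loss. In general it is the 0-1 error of a stochastic classifier whose mean prediction is $h$. We write $\cL_U(h)$ for the expected loss under $\cD_U$, and $\hL_S(h)$ for the average loss on a sample $S$.

Throughout, $D\ge32m$. We set
\[
\sigma_\pm=\sqrt D\pm\sqrt{8m},\qquad \kappa_+=\frac{mr^2}{\sigma_-^2},\qquad \kappa_-=\frac{mr^2}{\sigma_+^2},\qquad \tau=\frac1{\kappa_-}\sqrt{\frac mD}.
\]
Then $\sigma_+\le3\sigma_-$ and $\frac49\kappa\le\kappa_-\le\kappa_+\le4\kappa$. Also $\kappa_\pm/\kappa\to1$ as $D/m\to\infty$. For matrices, $\|\cdot\|$ is the operator norm.

\paragraph{Learning needs few samples.}
On the linear task, the learner of \cite{nk} computes $w=\sum_jy_jx_j$. Put $\xi=m^{-1/2}\sum_jy_jz_j$. For any point $x=U(yre_1,z)$,
\begin{equation}\label{eq:score}
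\frac{y\langle w,x\rangle}{mr^2}=1-\zeta,\qquad\text{where }\ \zeta=-\frac{y\langle\xi,z\rangle}{\sqrt m\,r^2}.
\end{equation}
By Lemma~\ref{lem:sv}, $\|\xi\|\le\sigma_+$ with probability at least $1-2e^{-m}$. In that case, on a fresh point, $\zeta$ is a centered Gaussian with standard deviation at most $\sigma_+/(\sqrt m r^2)\le\tau$. So $\sign\langle w,\cdot\rangle$ has test error at most $e^{-1/(2\tau^2)}$.

Accurate learning is therefore possible once $m\gg D/r^4$. We will see that uniform convergence is nearly vacuous for all accurate learners until $m$ is of order $D/r^2$. The ratio $r^2$ of these two sample sizes can be arbitrarily large.

\section{Provable failure of uniform convergence for all learners}

\paragraph{Preliminaries.}
A \emph{learner} is any map $S\mapsto h_S$ on samples of size $m$ for which $h_S(x)$ is jointly measurable. It may depend on $P$, $m$ and $D$, but not on $U$. As in \cite{nk}, any internal randomness is fixed.

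\begin{definition}[\cite{nk}]
The \textbf{tightest algorithm-dependent uniform convergence bound} of a learner on $\cD_U$ is
\[
\eua(m,\delta;U)=\inf_{\cS:\ \cD_U^m(\cS)\ge1-\delta}\ \ \sup_{S,S'\in\cS}\big|\cL_U(h_S)-\hL_{S'}(h_S)\big|.
\]
\end{definition}

The set $\cS$ may depend on $U$, on the learner and on its random seed. Only the learner is ignorant of $U$. Some such ignorance is necessary, since a learner that knew the distribution could always output one fixed optimal hypothesis.

\subsection{Arbitrary learners}

\begin{theorem}\label{thm:lower}
Fix any task and any learner, and let $\epsilon\in[0,\frac12]$, $\delta\in(0,1)$ and $t>0$. Let $\beta=\Pr[\cL_U(h_S)>\epsilon]$, where $U$ is Haar distributed and $S\sim\cD_U^m$. Then for all $U$ outside a set of Haar measure at most
\[
\eta=\frac{\beta}{1-\delta}+\frac{8(\kappa_++18)}{(1-\delta)^2\,m\,t^2},
\]
we have
\[
\eua(m,\delta;U)\ \ge\ (1-2\epsilon)\,v(\kappa_+)-t.
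\]
More strongly, for each such $U$, any two sets $\cS,\cS'$ of $\cD_U^m$-measure at least $1-\delta$ contain samples $S\in\cS$ and $S'\in\cS'$ with
\begin{equation}\label{eq:witness}
\cL_U(h_S)\le\epsilon\qquad\text{and}\qquad\hL_{S'}(h_S)-\cL_U(h_S)\ge(1-2\epsilon)v(\kappa_+)-t.
\end{equation}
\end{theorem}

For the distribution of \cite{nk} we have $\kappa_+\le4\kappa=1/2$. The lower bound is then $1-2\epsilon-t$, whatever the learner.

\paragraph{Proof outline.}
Given $S$, the unknown rotation is uniformly random on the orthogonal complement of the training inputs. Hence the average prediction of $h_S$ at a new point depends only on the norm of that point and its inner products with the training inputs.

Each such inner product is the sum of a signal term and a noise term. We choose the noise of a second sample $S'$ so that a point with signal $\phi'$ has exactly the inner products of a fresh point with a different signal $\psi$. This changes only the cross block of the joint Gram matrix of the noise, so $S'$ on its own remains an exact sample from $\cD_U^m$.

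The modified Gram matrix must stay positive semidefinite. This allows an average of $\|\psi-\phi'\|^2/r^2$ of up to $\kappa_+^{-2}$, which we treat as a budget. There are two ways to spend it:
\begin{itemize}
\item \emph{Erasing} the signal ($\psi=0$) costs $1$ and raises the loss from $\epsilon$ to $1/2$.
\item \emph{Swapping} it for a signal of the other class costs at most $4$ and raises the loss to $1-\epsilon$.
\end{itemize}
Erasing a fraction $p$ of the points and swapping a fraction $q$ gives a gap of $(1-2\epsilon)(p/2+q)$. The best affordable choice has $p/2+q=v(\kappa_+)$. A variance bound then turns this average over $U$ into a statement about most $U$. The full proof is in Appendix~\ref{app:lower}.

\begin{remark}
Training followed by compression, pruning or randomization is itself a learner. So for $\kappa_+\le1/2$, no accurate surrogate computed from the sample alone has a useful two-sided uniform convergence bound. Surrogates built with knowledge of the distribution, as in \cite{ndr}, are not excluded.
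\end{remark}

\begin{remark}
Appendix~\ref{app:further} extends the result to the ramp loss, to one-sided bounds in the sense of \cite{gwwm}, and to PAC-Bayes bounds for stochastic classifiers. It also recovers the exact constant $1-\epsilon$ of \cite{nk} for deterministic classifiers whose mean error is $o(1/m)$.
\end{remark}

\subsection{An optimal learner}

\begin{theorem}\label{thm:upper}
On the linear task, for each $\epsilon\in[0,\frac12]$ there is a learner such that, for every $U$ and every $\delta\ge2e^{-m}$,
\[
\Pr_{S\sim\cD_U^m}[\cL_U(h_S)>\epsilon+\tau]\le2e^{-m}
\qquad\text{and}\qquad
\eua(m,\delta;U)\le(1-2\epsilon)v(\kappa_-)+\tau.
\]
\end{theorem}

The learner passes the score $\langle w,x\rangle/(mr^2)$ through a piecewise quadratic function (Appendix~\ref{app:upper}). Taking $t=m^{-1/4}$ in Theorem~\ref{thm:lower} and using the continuity of $v$ gives the exact optimum.

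\begin{corollary}
On the linear task, fix $\delta\in(0,1)$ and $\epsilon\in[0,\frac12)$. Let $m\to\infty$ and $D/m\to\infty$ with $\kappa\in(0,\infty)$ fixed. Every sequence of learners whose error is at most $\epsilon+o(1)$ with probability $1-o(1)$ satisfies
\[
\eua(m,\delta;U)\ge(1-2\epsilon)v(\kappa)-o(1)
\]
for all but an $o(1)$ fraction of $U$. Some such sequence satisfies $\eua(m,\delta;U)\le(1-2\epsilon)v(\kappa)+o(1)$ for all $U$.
\end{corollary}

\subsection{Neural networks of any depth}

For standard training the rotation can be dropped. Consider a network that sees its input $x$ only through $Wx$, where $W$ is initialized at $W_0$ with i.i.d.\ centered Gaussian entries, independently of all other randomness. Gradient descent or SGD, with any loss and with or without momentum and weight decay, satisfies
\begin{equation}\label{eq:equi}
h_{US,\,W_0}(Ux)=h_{S,\,W_0U}(x),
\end{equation}
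where $US$ is $S$ with its inputs rotated. This invariance is well known (see, e.g., \cite{ng}). It follows by induction on the steps: the first layer of the second run is that of the first run multiplied by $U$, and all other weights agree.

\begin{corollary}
Suppose a training procedure satisfies \eqref{eq:equi}, and let $\beta$ be the probability, over the seed and $S\sim\cD_I^m$, that its error exceeds $\epsilon$. Then with probability at least $1-\eta$ over the seed, the learner with that seed fixed has $\eua(m,\delta;I)\ge(1-2\epsilon)v(\kappa_+)-t$.
\end{corollary}

\begin{proof}
Since $W_0U$ has the law of $W_0$, the failure probability averaged over seeds equals $\beta$ for every $U$. Apply Theorem~\ref{thm:lower} to each seed. The exceptional set constructed in its proof is jointly measurable in the seed and $U$. As $\eta$ is affine in $\beta$, this set has probability at most $\eta$. By Fubini's theorem, some fixed $U$ is exceptional for at most an $\eta$ fraction of seeds. By \eqref{eq:equi}, the measure-preserving substitution $W_0\mapsto W_0U$ carries the conclusion from $\cD_U$ to $\cD_I$.
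\end{proof}

Thus, on the unrotated distribution of \cite{nk}, uniform convergence fails for every such network that generalizes. This includes bounds that depend on the initialization.

\section{Conclusion and Future Work}

In the setting of \cite{nk}, the failure of uniform convergence is forced by the learning problem. Once the signal direction has to be learned, accuracy alone implies a nearly vacuous bound. We also found exactly how the best achievable bound improves as the sample grows.

Two questions remain open. First, the optimal learner makes stochastic predictions. For $\pm1$-valued learners with vanishing error, our results are exact when $\kappa\le1/2$, but for larger $\kappa$ they determine the optimum only within a factor of two (Appendix~\ref{app:upper}). Second, the proof relies on isotropic noise in at least $32m$ dimensions, and we do not know whether a similar obstruction holds for natural data.

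\appendix

\section{Useful Lemmas}

The first three lemmas are standard.

\begin{lemma}[{\cite[Corollary 5.35]{ver}}]\label{lem:sv}
For $k\le D$, with probability at least $1-2e^{-s^2/2}$, all $k$ singular values of a $k\times D$ standard Gaussian matrix are within $\sqrt k+s$ of $\sqrt D$. In particular, for $k\le2m$ they lie in $[\sigma_-,\sigma_+]$ with probability at least $1-2e^{-m}$.
\end{lemma}

\begin{lemma}[{\cite[Proposition 2.1.1]{tal}}]\label{lem:tal}
Let $T$ have $m$ i.i.d.\ coordinates, and let $d_H$ be the Hamming distance. For a measurable set $A$ of positive probability and $k>0$, we have $\Pr[d_H(T,A)\ge k]\le e^{-k^2/m}/\Pr[T\in A]$.
\end{lemma}

\begin{lemma}\label{lem:gram}
Let $X$ be a random $m\times D$ matrix such that $XR$ has the law of $X$ for every $R\in O(D)$. Then the law of $X$ is determined by the law of $XX^\top$.
\end{lemma}

\begin{proof}
$X$ has the law of $XR$ for an independent Haar $R$. Two matrices with the same Gram matrix differ by an orthogonal right factor, so the law of $XR$ given $X$ depends only on $XX^\top$.
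\end{proof}

The next lemma lets us handle hypotheses that have no smoothness.

\begin{lemma}\label{lem:var}
Let $n\ge3$, let $u_1,\dots,u_m\in\R^n$ be unit vectors with Gram matrix $C$, and let $R$ be Haar distributed on $O(n)$. For measurable functions $f_i:\mathbb S^{n-1}\to[0,1]$,
\[
\Var\Big(\frac1m\sum_if_i(Ru_i)\Big)\le\frac1{4m}\Big(\|C\|+\frac m{n-1}\Big).
\]
\end{lemma}

\begin{proof}
Expand $f_i=\sum_{k\ge0}f_{ik}$ in spherical harmonics, in $L^2$ of the uniform probability measure. We use two classical facts \cite[Chapter 2]{ah}. The Funk--Hecke formula gives
\[
\operatorname{Cov}\big(f_i(Ru_i),f_j(Ru_j)\big)=\sum_{k\ge1}P_k(C_{ij})\langle f_{ik},f_{jk}\rangle,
\]
where $P_k$ is the Legendre polynomial of degree $k$ in dimension $n$, with $P_k(1)=1$. Laplace's formula gives $P_k(c)=\E(c+\mathrm i\sqrt{1-c^2}\,X)^k$, where $X$ is one coordinate of a uniform point of $\mathbb S^{n-2}$.

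For $k=1$, the matrix $(P_k(C_{ij}))_{ij}$ equals $C$. For $k\ge2$,
\[
|P_k(c)|\le\E\big[c^2+(1-c^2)X^2\big]\le c^2+\tfrac1{n-1}.
\]
Moreover $\sum_jC_{ij}^2=(C^2)_{ii}\le\|C\|C_{ii}=\|C\|$. So for $k\ge2$, every absolute row sum of the symmetric matrix $(P_k(C_{ij}))_{ij}$ is at most $\lambda:=\|C\|+m/(n-1)$. Its operator norm is therefore at most $\lambda$ for every $k\ge1$. Hence
\[
\Var\Big(\sum_if_i(Ru_i)\Big)\le\lambda\sum_i\sum_{k\ge1}\|f_{ik}\|^2=\lambda\sum_i\Var f_i\le\frac{\lambda m}4.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a triple $(U,S,S')$. Lemma~\ref{lem:coupling} shows that both samples have the right law, and Lemma~\ref{lem:gap} evaluates the loss of $h_S$ on $S'$. Write $v=v(\kappa_+)$.

\paragraph{The proportions.}
Set
\[
(p,q)=\begin{cases}
(0,1)&\kappa_+\le1/2,\\
\big((4-\kappa_+^{-2})/3,\ (\kappa_+^{-2}-1)/3\big)&1/2<\kappa_+<1,\\
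(\kappa_+^{-2},0)&\kappa_+\ge1.
\end{cases}
\]
In each case $p+q\le1$, $p+4q\le\kappa_+^{-2}$ and $p/2+q=v$. Call $m_0=\lfloor pm\rfloor$ of the indices $1,\dots,m$ \emph{erased}, another $m_1=\lfloor qm\rfloor$ \emph{swapped}, and the rest \emph{kept}. Then $\nu:=(m_0/2+m_1)/m$ lies in $[0,1]$, and $|\nu-v|\le3/(2m)$.

\paragraph{The signals.}
Draw $(\phi_j,y_j)_{j\le m}$ and $(\phi_i',y_i')_{i\le m}$ independently from $P$. Let $\psi_i=\phi_i'$ if $i$ is kept, and $\psi_i=0$ if $i$ is erased. If $i$ is swapped, draw $\psi_i$ afresh from the law of $\phi$ given $y=-y_i'$. In that case $(\psi_i,-y_i')\sim P$, because labels are uniform.

Let $\Phi,\Phi',\Psi$ be the matrices with rows $\phi_j,\phi_i',\psi_i$, and put $\Delta=\Phi(\Psi-\Phi')^\top$. Then
\begin{equation}\label{eq:budget}
\|\Delta\|\le\|\Phi\|_F\|\Psi-\Phi'\|_F\le r^2\sqrt{m(m_0+4m_1)}\le\frac{mr^2}{\kappa_+}=\sigma_-^2.
\end{equation}

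\paragraph{The noise.}
Independently draw standard Gaussian $m\times D$ matrices $Z$ and $G$, with rows $z_j$ and $g_i$. Let $\cE$ be the event that the $2m\times D$ matrix formed by stacking them has all its singular values in $[\sigma_-,\sigma_+]$. By Lemma~\ref{lem:sv}, $\Pr[\cE^c]\le2e^{-m}\le1/m$. Define
\[
\Gamma=\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\\Gamma_{21}&\Gamma_{22}\end{pmatrix}
=\begin{pmatrix}ZZ^\top&ZG^\top\\GZ^\top&GG^\top\end{pmatrix}
+\mathbf 1_{\cE}\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix}.
\]
By \eqref{eq:budget}, $\Gamma$ is positive semidefinite, and $\Gamma_{11}$ is almost surely invertible. Given everything drawn so far, let the rows of $N\in\R^{m\times D}$ be a uniformly random orthonormal $m$-tuple orthogonal to the rows of $Z$. Set
\[
Z'=\Gamma_{21}\Gamma_{11}^{-1}Z+\big(\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}\big)^{1/2}N,
\]
with rows $z_i'$. Direct multiplication gives
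\begin{equation}\label{eq:blocks}
ZZ'^\top=\Gamma_{12},\qquad Z'Z'^\top=GG^\top.
\end{equation}

\paragraph{The samples.}
Put $a_j=(\phi_j,z_j)$ and $b_i=(\phi_i',z_i')$. Draw a Haar $U\in O(d)$ independently of all the above, and let
\[
S=\big((Ua_j,y_j)\big)_{j\le m},\qquad S'=\big((Ub_i,y_i')\big)_{i\le m}.
\]

\begin{lemma}\label{lem:coupling}
Given $U$, each of $S$ and $S'$ has law $\cD_U^m$. On $\cE$, for all $i$ and $j$,
\begin{equation}\label{eq:disguise}
\langle a_j,b_i\rangle=\langle a_j,(\psi_i,g_i)\rangle,\qquad\|b_i\|^2=r^2+\|g_i\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The claim about $S$ is immediate. Condition on all signals and labels, including $\Psi$. For $R\in O(D)$, the map $(Z,G,N)\mapsto(ZR,GR,NR)$ preserves the joint law, leaves $\cE$ and $\Gamma$ unchanged, and sends $Z'$ to $Z'R$. So $Z'R$ has the law of $Z'$. By \eqref{eq:blocks} and Lemma~\ref{lem:gram}, $Z'$ has the law of $G$. Thus $Z'$ is standard Gaussian and independent of the signals and labels, which proves the claim about $S'$.

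Finally, \eqref{eq:disguise} follows from \eqref{eq:blocks} and $\Delta_{ji}=\langle\phi_j,\psi_i-\phi_i'\rangle$.
\end{proof}

\begin{lemma}\label{lem:gap}
For any learner, the variables $L=\cL_U(h_S)$ and $L'=\hL_{S'}(h_S)$ satisfy
\[
\E\big[(L'-L-v(1-2L))^2\big]\le\frac{2\kappa_++35}m.
\]
\end{lemma}

\begin{proof}
Let $V=\operatorname{span}(a_1,\dots,a_m)$, which almost surely has dimension $m$. Let $\Pi$ and $\Pi^\perp$ be the projections onto $V$ and $V^\perp$. Let $\cG$ be the $\sigma$-field generated by $(a_j,y_j)_{j\le m}$ and $S$. Let $\cG^+\supseteq\cG$ be generated by $S$ and all the variables drawn before $U$. Note that $\cE\in\cG^+$.

Given either $\sigma$-field, $h_S$ and the restriction of $U$ to $V$ are determined, and the restriction of $U$ to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$.

\emph{Step 1: averaging over the rotation.}
For $a\in V$ and $s\ge\|a\|^2$, define
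\[
F(a,s)=\E_\omega\,h_S\big(Ua+\sqrt{s-\|a\|^2}\,\omega\big),
\]
where $\omega$ is uniform on the unit sphere of $(UV)^\perp$. The function $F$ is determined by $\cG$. For any $\cG^+$-measurable vector $b$, we have $\E[h_S(Ub)\mid\cG^+]=F(\Pi b,\|b\|^2)$. Define, on the whole probability space,
\[
\ell_i=\tfrac12\Big(1-y_i'\,F\big(\Pi(\psi_i,g_i),\ r^2+\|g_i\|^2\big)\Big),\qquad\bar\ell=\frac1m\sum_i\ell_i.
\]
This is well defined because $\|\psi_i\|\le r$. On $\cE$, \eqref{eq:disguise} gives $\Pi b_i=\Pi(\psi_i,g_i)$, and therefore
\begin{equation}\label{eq:mean}
\E[L'\mid\cG^+]=\bar\ell\quad\text{on }\cE.
\end{equation}

\emph{Step 2: the mean and variance of $\bar\ell$.}
The tuples $(\psi_i,y_i',g_i)$ are independent of one another and of $\cG$. So, given $\cG$, the $\ell_i$ are independent and lie in $[0,1]$. Let $\bar L=\E[L\mid\cG]$. By Fubini's theorem,
\[
\bar L=\E_{(\phi,y)\sim P,\ z\sim\mathcal N(0,I_D)}\ \tfrac12\Big(1-y\,F\big(\Pi(\phi,z),\ r^2+\|z\|^2\big)\Big).
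\]
It follows that $\E[\ell_i\mid\cG]$ equals
\begin{itemize}
\item $\bar L$ if $i$ is kept, since $(\psi_i,y_i')\sim P$;
\item $1-\bar L$ if $i$ is swapped, since $(\psi_i,-y_i')\sim P$;
\item $1/2$ if $i$ is erased, since $\psi_i=0$ and $y_i'$ is uniform and independent of $g_i$.
\end{itemize}
Hence
\begin{equation}\label{eq:mu}
\mu:=\E[\bar\ell\mid\cG]=\bar L+\nu(1-2\bar L),\qquad\E(\bar\ell-\mu)^2\le\frac1{4m}.
\end{equation}

\emph{Step 3: the variance due to the rotation.}
On $\cE$, by \eqref{eq:disguise} and $\|\psi_i\|\le r$,
\[
\|\Pi^\perp b_i\|^2\ge\|\Pi^\perp(\psi_i,g_i)\|^2\ge\min_{c\in\R^m}\Big\|g_i-\sum_jc_jz_j\Big\|^2\ge\sigma_-^2.
\]
The Gram matrix of the $b_i$ is $\Phi'\Phi'^\top+GG^\top$, whose norm on $\cE$ is at most $mr^2+\sigma_+^2$. Projection does not increase this norm. So the Gram matrix $C$ of the unit vectors $u_i=\Pi^\perp b_i/\|\Pi^\perp b_i\|$ satisfies
\[
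\|C\|\le\frac{mr^2+\sigma_+^2}{\sigma_-^2}\le\kappa_++9.
\]
Given $\cG^+$, the loss of $h_S$ on the $i$th point of $S'$ is a fixed $[0,1]$-valued function of $Uu_i$. Lemma~\ref{lem:var}, with $n=d-m>31m$, gives $\Var(L'\mid\cG^+)\le(\kappa_++10)/(4m)$ on $\cE$. Together with \eqref{eq:mean} and \eqref{eq:mu}, this yields
\begin{equation}\label{eq:l2}
\E(L'-\mu)^2\le\frac{\kappa_++10}{4m}+\frac1{4m}+\Pr[\cE^c]\le\frac{\kappa_++15}{4m}.
\end{equation}

\emph{Step 4: the test error.}
Steps 1--3 apply verbatim if every index is kept and $Z'$ is replaced by $G$. In that case $\mu=\bar L$, and $S'$ is a fresh sample, so $\E[L'\mid U,S]=L$. Since $\bar L$ is a function of $(U,S)$, Jensen's inequality and \eqref{eq:l2} give
\[
\E(L-\bar L)^2\le\frac{\kappa_++15}{4m}.
\]

\emph{Step 5: combining the estimates.}
Return to the original $S'$. By \eqref{eq:mu},
\[
L'-L-v(1-2L)=(L'-\mu)+(1-2\nu)(\bar L-L)+(\nu-v)(1-2L).
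\]
The right side has $L^2$ norm at most $\sqrt{(\kappa_++15)/m}+3/(2m)$. The square of this quantity is at most $(2\kappa_++35)/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B$ be the event that $L>\epsilon$ or $L'-L<v(1-2L)-t/2$. By Lemma~\ref{lem:gap} and Markov's inequality, $\Pr[B]\le\beta+(8\kappa_++140)/(mt^2)$. Put
\[
\alpha=\frac{e^{-mt^2/4}}{1-\delta}\le\frac2{(1-\delta)mt^2}.
\]
Call $U$ \emph{exceptional} if $\Pr[B\mid U]+\alpha\ge1-\delta$. By Markov's inequality, the exceptional set has measure at most $(\Pr[B]+\alpha)/(1-\delta)\le\eta$.

Fix a nonexceptional $U$, and sets $\cS,\cS'$ of $\cD_U^m$-measure at least $1-\delta$. By Lemmas~\ref{lem:coupling} and~\ref{lem:tal},
\[
\Pr[S\in\cS\mid U]\ge1-\delta,\qquad\Pr[d_H(S',\cS')\ge tm/2\mid U]\le\alpha.
\]
So some outcome outside $B$ has both $S\in\cS$ and $d_H(S',\cS')<tm/2$. For this outcome, $L\le\epsilon$ and $L'-L\ge(1-2\epsilon)v-t/2$. Replacing $S'$ by a nearest element of $\cS'$ changes $L'$ by less than $t/2$. This proves \eqref{eq:witness}. Taking $\cS'=\cS$ gives the bound on $\eua$.
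\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $|s|\le1$ let
\[
f_1(s)=2s-s|s|,\qquad f_2(s)=\frac{2s+s|s|}3,
\]
and let both functions equal $\sign(s)$ for $|s|>1$. Both are odd, $2$-Lipschitz and $[-1,1]$-valued, and both equal $1$ at $s=1$. Checking the ranges $s<-1$, $|s|\le1$ and $s>1$ shows that $f_1(s)\ge2s-s^2$ and $f_2(s)\ge(2s-s^2)/3$ for all $s$. Equivalently, for all $\zeta\in\R$,
\begin{equation}\label{eq:quad}
\frac{1-f_1(1-\zeta)}2\le\frac{\zeta^2}2,\qquad\frac{1-f_2(1-\zeta)}2\le\frac13+\frac{\zeta^2}6.
\end{equation}

Take $f=f_1$ if $\kappa_-\ge1$, and $f=f_2$ otherwise. With $w=\sum_jy_jx_j$, define
\[
h_S^0(x)=f\Big(\frac{\langle w,x\rangle}{mr^2}\Big),\qquad h_S=(1-2\epsilon)\,h_S^0.
\]
By \eqref{eq:score} and oddness, the loss of $h_S^0$ at a point in the support of $\cD_U$ is $(1-f(1-\zeta))/2$, which is at most $|\zeta|$.

Fix $U$. Let $\cS$ consist of the samples in the support of $\cD_U^m$ whose $m\times D$ noise matrix has norm at most $\sigma_+$. By Lemma~\ref{lem:sv}, $\cS$ has measure at least $1-2e^{-m}$. For $S\in\cS$ we have $\|\xi\|\le\sigma_+$, so $\cL_U(h_S^0)\le\E|\zeta|\le\tau$ as in Section~\ref{sec:setup}. If also $S'\in\cS$, with noise matrix $Z'$, then the values $\zeta_i$ at its points satisfy
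\begin{equation}\label{eq:energy}
\frac1m\sum_i\zeta_i^2=\frac{\|Z'\xi\|^2}{m^2r^4}\le\frac{\sigma_+^4}{m^2r^4}=\kappa_-^{-2}.
\end{equation}
By \eqref{eq:quad}, and because losses are at most $1$, we get $\hL_{S'}(h_S^0)\le v(\kappa_-)$. Hence
\[
-\tau\le\hL_{S'}(h_S^0)-\cL_U(h_S^0)\le v(\kappa_-)\qquad\text{for all }S,S'\in\cS.
\]
At every point, the loss of $h_S$ equals $\epsilon$ plus $(1-2\epsilon)$ times the loss of $h_S^0$. Both claims follow. \qed

\paragraph{Deterministic predictions.}
With $f=\sign$, the loss is at most $\mathbf 1[\zeta\ge1]\le\min\{|\zeta|,\zeta^2\}$. The same argument and \eqref{eq:energy} then give $\eua\le\min\{1,\kappa_-^{-2}\}+\tau\le2v(\kappa_-)+\tau$.

\section{Further Remarks}\label{app:further}

\subsection{The ramp loss and the constant $1-\epsilon$}

Assume $\kappa_+\le1/2$, so that $v=\nu=1$.

Suppose a learner outputs real-valued functions whose ramp test loss, at some margin $\gamma\ge0$, exceeds $\epsilon$ with probability $\beta$. The ramp loss dominates the loss of the sign of the function. Run the proof of Theorem~\ref{thm:lower} on that sign, replacing ``$L>\epsilon$'' in $B$ by ``the ramp test loss exceeds $\epsilon$''. The resulting pair has ramp test loss at most $\epsilon$, and ramp loss at least $1-L-t\ge1-\epsilon-t$ on $S'$. So the bound $1-2\epsilon-t$ also holds for the ramp loss.

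Next, let $h_S$ be $\pm1$-valued with mean test error $\bar\epsilon=\E L$. By \eqref{eq:mean} and \eqref{eq:mu},
\[
\E[\mathbf 1_\cE(1-L')]\le\E[1-\bar\ell\,]=\bar\epsilon.
\]
So $h_S$ misclassifies \emph{all} of $S'$, except with probability $m\bar\epsilon+2e^{-m}$. Let $\delta<1/2$. Given $U$, both samples lie in any admissible $\cS$ with probability at least $1-2\delta$. By Markov's inequality, $\eua(m,\delta;U)\ge1-\epsilon$ outside a set of measure at most $(\beta+m\bar\epsilon+2e^{-m})/(1-2\delta)$.

\subsection{One-sided uniform convergence}

For a single distribution, one-sided convergence holds trivially over the class of accurate hypotheses \cite{zss}. Glasgow et al.\ \cite{gwwm} therefore require one class to serve the whole family of distributions. Following their device of passing to the oppositely labelled distribution, we get a lower bound of this kind for every learner. Let $\tilde\cD_U$ be $\cD_U$ with its labels negated. On the linear task it equals $\cD_{-U}$, so it belongs to the family.

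\begin{corollary}
Let $U$ be nonexceptional in Theorem~\ref{thm:lower}. Let $\mathcal H$ contain $h_S$ with probability at least $1-\delta$ over $S\sim\cD_U^m$. Suppose that, with probability at least $1-\delta$ over $T\sim\tilde\cD_U^m$,
\[
\sup_{h\in\mathcal H}\big(\cL_{\tilde\cD_U}(h)-\hL_T(h)\big)\le b.
\]
Then $b\ge(1-2\epsilon)v(\kappa_+)-t$.
\end{corollary}

\begin{proof}
If $T$ is $S'$ with its labels negated, then $\cL_{\tilde\cD_U}(h)-\hL_T(h)=\hL_{S'}(h)-\cL_U(h)$. Apply \eqref{eq:witness} with $\cS=\{S:h_S\in\mathcal H\}$, and with $\cS'$ the set of samples whose negation satisfies the assumed bound.
\end{proof}

\subsection{PAC-Bayes bounds for stochastic classifiers}

Let $\kl$ be the binary relative entropy, and let $m\ge8$. Fix a prior $\pi_U$ over $\pm1$-valued classifiers, which may depend measurably on the true distribution. The PAC-Bayes theorem \cite{maurer} says that, with probability at least $1-\delta$ over $T\sim\cD_U^m$, every posterior $\rho$ with mean prediction $h$ satisfies
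\[
\kl\big(\hL_T(h)\,\|\,\cL_U(h)\big)\le c(\rho):=\frac{\mathrm{KL}(\rho\|\pi_U)+\ln(2\sqrt m/\delta)}m.
\]
For a learner with posterior $\rho_S$ and mean prediction $h_S$, the resulting bound on the test error is
\[
b(S)=\sup\big\{b\in[0,1]:\kl(\hL_S(h_S)\|b)\le c(\rho_S)\big\}.
\]

\begin{corollary}
Let $\kappa_+\le1/2$ and $\epsilon\in(0,\frac12]$. For any such learner and priors, with probability at least $1-\beta-\delta-36/(mt^2)$ over $(U,S)$,
\[
b(S)\ge1-2\epsilon^{\,1-\epsilon-t}.
\]
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:coupling} and~\ref{lem:gap}, three events hold together with the stated probability: $L\le\epsilon$, $L'\ge1-L-t$, and the PAC-Bayes inequality for $T=S'$. The last of these holds for all posteriors at once, and so for $\rho_S$. Thus
\[
c:=c(\rho_S)\ge\kl(L'\|L)\ge L'\ln\frac1\epsilon-\ln2\ge(1-\epsilon-t)\ln\frac1\epsilon-\ln2.
\]
It remains to show that $b(S)\ge b_0:=1-e^{-c}$. If $\hL_S(h_S)\le b_0$, then $\kl(\hL_S(h_S)\|b_0)\le\kl(0\|b_0)=c$. Otherwise $b(S)\ge\hL_S(h_S)>b_0$.
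\end{proof}

The corollary does not cover priors fitted to part of the sample, or bounds computed on held-out data.

\end{document}
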